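# A Short Convergence Proof for Optimization Based Rate Control of Multirate Multicast Sessions

Claude

*Autonomous unpublished manuscript*

**Abstract—** In multirate multicast, each receiver of a group may be served at its own rate. Kar, Sarkar and Tassiulas gave a dual subgradient algorithm for choosing these rates. They showed that the receiver rates converge to the optimum if the utilities are smooth and strongly concave, the capacity constraints have an interior point, and the step-sizes tend to zero and have infinite sum. We give a short, self-contained proof of this theorem, made of one averaging argument and one pigeonhole argument. It needs no duality theorem, no optimal prices and no bound on the prices, and it replaces the interior point assumption by feasibility. We also prove the convergence of their proximal approximation algorithm, under the same conditions on the problem.

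## I. INTRODUCTION

The receivers of a multicast group can differ greatly in their needs and in the capacity available to them. Layered transmission lets each take a different rate, and the group then loads a link with the largest rate taken downstream of it. A natural goal, following [3], is to maximize the sum of the receiver utilities. For unicast sessions, the price-based algorithm of [4] attains this goal.

In [1], Kar, Sarkar and Tassiulas treat the multirate case, where the dual function is not differentiable. Their main theorem (Theorem 2 of [1]) says that subgradient price updates still drive the receiver rates to the optimum. The theorem concerns the rates themselves, not their averages, and it allows step-sizes that are neither monotone nor square summable.

The route to the theorem indicated in Sections III-C and IV of [1] is the classical one.¹ The Lagrange multiplier theorem gives optimal prices and a zero duality gap. An interior point makes the set of optimal prices bounded. Shor's convergence theorem [5, Ch. 2] then shows that the prices approach this set, after which one passes from prices to rates. Shor's theorem in turn uses compactness to show that near-optimal level sets shrink to the optimal set; see [6] for a recent account with constant step-sizes.

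Our proof never considers optimal prices. It has two steps.

1. *The dual value comes down close to the optimal utility.* Otherwise a limit of averaged rates would be feasible and better than optimal.
2. *It cannot climb far back up.* A long climb would contain three price vectors that are monotone in every coordinate. The prices would then have moved away from a much better point, which small subgradient steps never do.

The closest earlier work on the second step is by Beretta, Cesari, Colomboni and Paudice [7]. They bound the difference between the last and best values of the subgradient method in fixed dimension, for a constant step-size. The device of looking at last visits to a ladder of levels is due to them. Their argument continues with midpoints of iterates, a two-step distance estimate, a supporting half-space and a linear independence lemma for obtuse vectors. We replace these four ingredients by a pigeonhole argument on signs, and allow variable step-sizes. Our constant is far worse than theirs, but this does not affect convergence.

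The individual tools are known. Averaging of primal iterates is studied in [8]; here it also closes the duality gap. Lemma 2 is essentially the three-term case of de Bruijn's extension of the Erdős–Szekeres theorem (see [9]), proved by the labelling familiar from colouring shift graphs. Inequalities (4), (7) and (8) are standard (see [5], [10]), and Section V is the usual proximal point argument (see [11]). Everything we use from these sources is proved below.

Section II states the problem, and Section III relates dual values to rates. Section IV proves the main theorem, Section V treats the proximal algorithm, and Section VI concludes. Theorems 1–3 are numbered as in [1].

¹ The detailed proofs are deferred in [1] to the report [2]. We have not consulted those proofs, and our comparison is with the route described here.

## II. PROBLEM STATEMENT

### A. The Optimization Problem

A finite set $M$ of multicast groups shares a finite set $L$ of links with capacities $c_l$. Group $m$ uses a fixed tree, rooted at its source, whose leaves are its receivers $R_m$. Let $R$ be the set of all receivers, and $S_l$ the set of those served through link $l$. Receiver $r$ has a utility $U_r$ and a rate $x_r\in X_r=[b_r,B_r]$, where $0\le b_r\le B_r<\infty$. With $X=\prod_r X_r$, the problem is

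$$
\mathbf P:\quad \max_{x\in X}\ \sum_{r\in R}U_r(x_r)\quad\text{subject to}\quad \sum_{m\in M}\ \max_{r\in S_l\cap R_m}x_r\le c_l\quad(l\in L). \tag{1}
$$

An empty maximum is zero. Two assumptions are in force throughout.

*Assumption 1: (Feasibility)* Some $x\in X$ satisfies the constraints in (1).

*Assumption 2: (Strong Concavity)* Each $U_r$ is twice continuously differentiable on $X_r$, with $-U_r''\ge\gamma>0$ there.

These follow from the assumptions of [1], which also require increasing utilities and a point satisfying the link constraints strictly. By compactness and strict concavity, $\mathbf P$ has a unique optimal solution $x^*$. Call its value $f^*$.

### B. Terminology

A *junction* is a node other than the source at which a tree forks. Cutting each tree at its source and junctions divides it into paths, called *branches*. Branches of different groups are regarded as distinct. Let $J$ be the set of branches ending at receivers, and $\hat J$ the set of those ending at junctions. We identify each receiver with its branch in $J$. The branch immediately upstream of $j$, if there is one, is its *parent* $\pi(j)$. The set of branches containing link $l$ is $K_l$.

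### C. An Alternative Formulation

Fix $B>\max_r B_r$. Give each branch a variable $y_j$, ranging over $X_j$ if $j\in J$ and over $[0,B]$ if $j\in\hat J$. Let $Y$ be the resulting box, and write $y=(y_J,y_{\hat J})$. Define

$$
f(y)=\sum_{j\in J}U_j(y_j),\qquad g_l(y)=\sum_{j\in K_l}y_j-c_l,\qquad g_j(y)=y_j-y_{\pi(j)},
$$

with one $g_l$ for each link and one $g_j$ for each branch that has a parent. Together these form an affine map $g:Y\to\mathbb R^d$. The reformulation used in [1] is

$$
\mathbf P':\quad\max_{y\in Y}f(y)\quad\text{subject to}\quad g(y)\le0. \tag{2}
$$

**Theorem 1:** *Under Assumptions 1 and 2, $\mathbf P'$ attains its optimal value, which is $f^*$, and every optimal solution $y^*$ has $y^*_J=x^*$.*

*Proof:* For $x\in X$, let $\hat x_j$ be the largest rate of a receiver served through branch $j$. Then $\hat x\in Y$, $\hat x_J=x$ and $\hat x_j\le\hat x_{\pi(j)}$. A group using link $l$ has exactly one branch in $K_l$, so $\sum_{j\in K_l}\hat x_j$ is the link load in (1). Hence $\hat x$ is feasible for $\mathbf P'$ whenever $x$ is feasible for $\mathbf P$.

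Conversely, let $y$ be feasible for $\mathbf P'$ and put $x=y_J$. The parent constraints give $\hat x\le y$, so $x$ is feasible for $\mathbf P$. Both maps preserve the objective. ∎

We fix one optimal solution $y^*$ from now on.

## III. SOLUTION APPROACH

### A. The Dual Problem

Collect the link prices and the prices of the parent constraints, called $p$ and $q$ in [1], into one vector $\lambda\in\mathbb R^d_+$. Put

$$
\mathcal L(y,\lambda)=f(y)-\lambda\cdot g(y),\qquad D(\lambda)=\max_{y\in Y}\mathcal L(y,\lambda).
$$

Choose $G>0$ with $\|g(y)\|\le G$ on $Y$; all norms are Euclidean. Each function $\mathcal L(y,\cdot)$ is $G$-Lipschitz, and hence so is $D$.

### B. From Dual Values to Rates

Suppose $y$ maximizes a twice continuously differentiable function $\varphi$ over a convex set containing $y^*$. Then $\psi(s)=\varphi(y+s(y^*-y))$ has $\psi'(0)\le0$. By Taylor's formula,

$$
\psi''\le-c\ \text{ on }[0,1]\quad\Longrightarrow\quad\varphi(y)-\varphi(y^*)\ge c/2. \tag{3}
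$$

Apply this to a maximizer $y$ of $\mathcal L(\cdot,\lambda)$ over $Y$, with $c=\gamma\|y_J-x^*\|^2$. Since $\lambda\ge0$ and $g(y^*)\le0$, we get

$$
\frac\gamma2\|y_J-x^*\|^2\le D(\lambda)-\mathcal L(y^*,\lambda)\le D(\lambda)-f^*. \tag{4}
$$

It therefore suffices to show that the dual values tend to $f^*$.

## IV. SUBGRADIENT ALGORITHM

Start from any $\lambda^{(0)}\ge0$ and iterate

$$
y^{(n)}\in\arg\max_{y\in Y}\mathcal L(y,\lambda^{(n)}),\qquad
\lambda^{(n+1)}=\big[\lambda^{(n)}+\alpha_n\,g(y^{(n)})\big]^+. \tag{5}
$$

Here $[\cdot]^+$ is the coordinatewise positive part, and ties are broken arbitrarily. This is (21)–(24) of [1] in vector form. The step-sizes $\alpha_n\ge0$ are to satisfy

$$
\alpha_n\to0,\qquad\sum_n\alpha_n=\infty. \tag{6}
$$

**Theorem 2:** *Under Assumptions 1 and 2, and with step-sizes satisfying (6), the receiver rates $y^{(n)}_J$ generated by (5) converge to $x^*$.*

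Write $D_n=D(\lambda^{(n)})=\mathcal L(y^{(n)},\lambda^{(n)})$. The map $[\cdot]^+$ fixes nonnegative vectors and does not increase distances. Hence

$$
|D_{n+1}-D_n|\le G\,\|\lambda^{(n+1)}-\lambda^{(n)}\|\le\alpha_nG^2. \tag{7}
$$

For the same reason, expanding $\|\lambda^{(n)}+\alpha_ng(y^{(n)})-\mu\|^2$ gives, for every $\mu\ge0$,

$$
\|\lambda^{(n+1)}-\mu\|^2-\|\lambda^{(n)}-\mu\|^2\le2\alpha_n\Big(\mathcal L(y^{(n)},\mu)-D_n+\tfrac12\alpha_nG^2\Big). \tag{8}
$$

We first show that the dual value comes down.

**Lemma 1:** *Let $\delta>0$. If $\alpha_nG^2\le\delta$ for all $n$ and $\sum_n\alpha_n=\infty$, then $D_N\le f^*+\delta$ for some $N$.*

*Proof:* Suppose $D_n>f^*+\delta$ for all $n$. For large $T$, put $A_T=\sum_{n<T}\alpha_n$ and $\bar y^{(T)}=A_T^{-1}\sum_{n<T}\alpha_ny^{(n)}$. Sum (8) over $n<T$, divide by $2A_T$, and use the concavity of $\mathcal L(\cdot,\mu)$:

$$
\mathcal L(\bar y^{(T)},\mu)\ge f^*+\frac\delta2-\frac{\|\lambda^{(0)}-\mu\|^2}{2A_T}.
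$$

The averages do not depend on $\mu$, and they have a limit point $\bar y$ in the box $Y$. Since $A_T\to\infty$,

$$
f(\bar y)-\mu\cdot g(\bar y)\ge f^*+\delta/2\qquad\text{for all }\mu\ge0.
$$

Letting any one coordinate of $\mu$ tend to infinity shows that $g(\bar y)\le0$. Taking $\mu=0$ gives $f(\bar y)>f^*$. This contradicts Theorem 1. ∎

To show that it stays down, we use a fact about arbitrary points. Let $H=2^{2^d}$.

**Lemma 2:** *For any $z_0,\dots,z_H\in\mathbb R^d$, there are $i<j<k$ with $(z_j-z_i)\cdot(z_k-z_j)\ge0$.*

*Proof:* Let $\sigma(v)\subseteq\{1,\dots,d\}$ be the set of coordinates in which $v$ is negative. Label each index $j$ with the set $\{\sigma(z_j-z_i):i<j\}$. There are at most $H$ labels, so two indices $j<k$ share one. That label contains $\sigma(z_k-z_j)$, so $\sigma(z_k-z_j)=\sigma(z_j-z_i)$ for some $i<j$. Every term of the inner product is then nonnegative. ∎

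**Lemma 3:** *Let $\delta>0$. If $\alpha_tG^2\le\delta$ for all $t$, then $D_n\le D_N+2H\delta$ whenever $n\ge N$.*

*Proof:* Suppose $D_n>D_N+2H\delta$. For $i=0,\dots,H$, put $a_i=D_N+2i\delta$. Let $t_i$ be the last time $t\in[N,n]$ with $D_t\le a_i$, and let $z_i=\lambda^{(t_i)}$. Then $t_0\le\dots\le t_H<n$. By the choice of $t_i$, together with (7) at $t=t_i$,

$$
D_t>a_i-\delta\qquad\text{for }t_i\le t\le n. \tag{9}
$$

In particular $a_i-\delta<D(z_i)\le a_i$, so the points $z_i$ are distinct.

Take $i<j<k$ from Lemma 2. For $t_j\le t<t_k$, (9) gives

$$
D_t>a_j-\delta\ge a_i+\delta\ge D(z_i)+\delta\ge\mathcal L(y^{(t)},z_i)+\delta.
$$

By (8) with $\mu=z_i$, none of these steps increases the distance to $z_i$. Thus $\|z_k-z_i\|\le\|z_j-z_i\|$. But the choice of $i,j,k$ gives

$$
\|z_k-z_i\|^2\ge\|z_j-z_i\|^2+\|z_k-z_j\|^2>\|z_j-z_i\|^2,
$$

a contradiction. ∎

*Proof of Theorem 2:* Fix $\delta>0$. After discarding finitely many iterations, we have $\alpha_nG^2\le\delta$ for all $n$. By (4) and Lemmas 1 and 3,

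$$
\frac\gamma2\|y^{(n)}_J-x^*\|^2\le D_n-f^*\le(2H+1)\,\delta\qquad\text{for all large }n. \tag{10}
$$

Since $\delta$ is arbitrary and $H$ depends only on $d$, the theorem follows. ∎

For a constant step-size $\alpha>0$, the same lemmas give (10) with $\delta=\alpha G^2$. So the receiver rates eventually stay in any prescribed neighbourhood of $x^*$ if $\alpha$ is small enough, as is remarked without proof in Section IV of [1].

## V. PROXIMAL APPROXIMATION ALGORITHM

The second algorithm of [1] fixes $\kappa>0$ and a feasible point $y^{(0)}$. It takes $y^{(n+1)}$ to be the maximizer of

$$
\varphi_n(y)=f(y)-\frac1{2\kappa}\big\|y_{\hat J}-y^{(n)}_{\hat J}\big\|^2
$$

over the feasible set of $\mathbf P'$.

**Theorem 3:** *Under Assumptions 1 and 2, the receiver rates $y^{(n)}_J$ of the proximal approximation algorithm converge to $x^*$.*

*Proof:* Put $e_n=\|y^{(n)}_{\hat J}-y^*_{\hat J}\|^2/(2\kappa)$. Then $\varphi_n(y^*)=f^*-e_n$ and $\varphi_n(y^{(n+1)})\le f^*$. By (3),

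$$
\frac\gamma2\|y^{(n+1)}_J-x^*\|^2+e_{n+1}\le\varphi_n(y^{(n+1)})-\varphi_n(y^*)\le e_n.
$$

Summing gives $\sum_{n\ge1}\|y^{(n)}_J-x^*\|^2\le2e_0/\gamma$, so the terms tend to zero. ∎

Theorem 4 of [1], which concerns an inner routine for maximizing $\varphi_n$, is a separate statement. It is neither used nor reproved here.

## VI. CONCLUDING REMARKS

Because the proof does not bound the prices, it also covers networks in which the minimum rates exactly fill a link. The optimal prices can then be unbounded. For example, take one receiver with an increasing utility on one link with $c_l=b_r$. Every price at least $U_r'(b_r)$ is optimal, so the boundedness used in the classical route fails, while Theorem 2 still applies.

The constant $H$ was chosen for brevity, and (10) is not a practical guide to choosing a step-size. For constant step-sizes, the longer argument of [7] gives $d$ in place of $2H$ in Lemma 3. As in [1], all the results here are for synchronous updates.
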